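# Beyond the Deterministic Surrogate: All-Order Expansions of Finite-Budget Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Ren (2026) describe the finite-scale curvature of learning curves by a Mellin–Barnes expansion of a deterministic surrogate risk. We prove such an expansion, to every order, for the expected risks of the underlying random models: Gaussian random-feature approximation and Gaussian-design ridge regression, including interpolation. The main step holds for every trace-class spectrum, every target and every ridge. The expected error in each mode has a complete expansion in $1/\nu$, where $\nu$ is the number of features or samples minus the second effective dimension. Its coefficients are universal polynomials, and its remainder constants depend only on the order. For power-law spectra this yields a residue expansion that contains the surrogate expansion as its infinite-sample limit. At finite budgets every pole carries a further series of corrections. We compute the first in closed form, and it can exceed the third term of the surrogate law.

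## 1 Introduction

Neural scaling laws describe loss as a power of model size or data size (Kaplan et al., 2020). Solvable models trace this behavior to power laws in the covariance eigenvalues $\lambda_j=j^{-q}$ and the target energies $c_j$ (Bordelon et al., 2020; Maloney et al., 2022). To go beyond the leading power, Zhao and Ren (2026) take $c_j=cj^{-r}(1+bj^{-\delta})$ and expand a surrogate risk at spectral cutoff $M$:

$$
\mathcal E_{\rm spec}=\sum_{j\ge1}\frac{c_j}{(1+(M/j)^{q})^{2}}=A_0M^{1-r}+A_gM^{1-r-\delta}+A_fM^{-2q}+\cdots. \tag{1}
$$

This is their Finite-Capacity Mellin–Barnes Expansion. They motivate the surrogate by projection onto $n$ random features, with $M=n/\Lambda$ and $\Lambda=(\pi/q)/\sin(\pi/q)$. Their theorem does not estimate the error of replacing the random model by the surrogate. It therefore leaves open which terms of (1) occur in an actual learning curve.

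The theory of deterministic equivalents controls such replacements at leading order (Table 1). It extends to kernels and general spectral filters (Misiakiewicz and Saeed, 2024; Cheng, 2026), and it often covers non-Gaussian data and realized risks. The error bounds in Table 1, however, cannot identify a correction of relative size $1/n$ to a power-law learning curve. Kim (2026) computes a first correction in the width, with the design and a positive ridge held fixed. We know of no earlier all-order expansion that is uniform over spectra.

**Table 1.** Closest earlier results.

| Work | Quantity | Main restriction | Accuracy |
|---|---|---|---|
| Dereziński et al. (2020); Dereziński and Rebrova (2022) | Mean random projector | Stable rank exceeds $n$ by a constant factor | Relative error $O(n^{-1/2})$ |
| Jacot et al. (2020) | Mean predictor and loss | Gaussian; bound degenerates as the ridge vanishes | Leading term |
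| Cheng and Montanari (2024) | Realized bias and variance | Effective-rank and target conditions | Relative error down to $n^{-1+\varepsilon}$ |
| Defilippis et al. (2024) | Realized random-feature risk | Positive ridge, spectral conditions | Relative error $\tilde O(n^{-1/2})$ |
| Zhao and Ren (2026) | Surrogate (1) | Power law, no randomness | All orders |
| This paper | Expected risks | Gaussian, $\nu$ above a constant | All orders, any spectrum |

We make three contributions.

1. *Spectrum-uniform expansion (Section 3).* Theorem 2 expands the expected error of each mode to every order in $1/\nu$. It needs no decay, regularity or source condition.
2. *Mellin–Barnes expansion of the true risks (Section 4).* Theorem 5 extends the theorem of Zhao and Ren from the surrogate to the random models, including pole collisions and label noise.
3. *Explicit corrections (Sections 4 and 5).* Corollary 6 gives the $1/n$ correction at each simple pole. We check the coefficients against exactly solvable cases.

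Section 2 defines the models and Section 6 discusses scope. Appendices A–C contain the full proofs.

## 2 Problem Setup and Preliminaries

### 2.1 Gaussian Features and Gaussian Samples

Let $(\lambda_j)_{j\ge1}$ be a finite or summable sequence of positive eigenvalues, with orthonormal eigenfunctions $\phi_j$. The target is $f^\star=\sum_j\beta_j\phi_j$, with summable energies $c_j=\beta_j^2$. Fix an integer $n\ge2$ and a ridge $\gamma\ge0$. If $\gamma=0$, assume there are more than $n$ eigenvalues. For independent standard Gaussian vectors $z_0,z_1,\dots\in\mathbb R^n$, put

$$
x_j=\sqrt{\lambda_j}\,z_j,\qquad R=\Big(\gamma I+\sum_{j\ge1}x_jx_j^\top\Big)^{-1}. \tag{2}
$$

We study two risks.

- *Capacity risk.* With $n$ random features $f_i=\sum_j(x_j)_i\phi_j$, let
$$\mathcal E_1=\mathbb E\min_{w\in\mathbb R^n}\Big\{\Big\|f^\star-\sum_iw_if_i\Big\|^2+\gamma|w|^2\Big\}.$$
- *Test loss.* Take $n$ samples, at which $\phi_j$ has values $z_j$, with labels $y=\sum_{j\ge1}\beta_jz_j+\sigma z_0$. Kernel ridge regression with kernel $\sum_j\lambda_j\phi_j\otimes\phi_j$ has dual coefficients $Ry$. Let $\mathcal E_2$ be its expected squared error on an independent labeled sample.

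In $\mathcal E_2$ we treat the noise as a mode $j=0$, with $\lambda_0=0$ and $c_0=\sigma^2$.

**Lemma 1 (Mode Decomposition).** *We have $\mathcal E_1=\sum_{j\ge1}c_jE_{1,j}$ and $\mathcal E_2=\sum_{j\ge0}c_jE_{2,j}$, where*

$$
E_{1,j}=\mathbb E[1-x_j^\top Rx_j],\qquad E_{2,j}=(n-1)\,\mathbb E\frac{(g^\top Rz_j)^2}{(g^\top Rg)^2}. \tag{3}
$$

*In the second formula, (2) is formed in dimension $n+1$ and $g\sim N(0,I_{n+1})$ is independent of the $z_j$.*

The proof is in Appendix A.

### 2.2 Effective Ridge and Expansion Parameter

Let $\mu>0$ be the unique solution of $\sum_j\lambda_j/(\lambda_j+\mu)+\gamma/\mu=n$. Write $p_j=\lambda_j/(\lambda_j+\mu)$ and $\bar p_j=1-p_j$, and define

$$
\nu=n-\sum_jp_j^2=\sum_jp_j\bar p_j+\frac\gamma\mu,\qquad m_i=\frac1\nu\sum_jp_j^{i+1}\bar p_j\in[0,1]\quad(i\ge1). \tag{4}
$$

Section 4 uses the following power-law model of Zhao and Ren. Section 3 does not.

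**Assumption A (Power-Law Spectrum).** *For all $j\ge1$, $\lambda_j=j^{-q}$ and $c_j=cj^{-r}(1+bj^{-\delta})$, where $q,r>1$, $c,\delta>0$ and $b\ge0$. The cutoff $M$ is defined by $\mu=M^{-q}$.*

## 3 Spectrum-Uniform Expansion of the Expected Risk

The known deterministic equivalents of $E_{1,j}$ and $E_{2,j}$ are $\bar p_j$ and $(n/\nu)\bar p_j^2$. The next theorem gives all corrections to them.

**Theorem 2 (All-Order Expansion for Arbitrary Spectra).** *There are universal polynomials $\Pi_{a,k}(p)$, for $a\in\{1,2\}$ and $k\ge1$, whose coefficients are polynomials in $m_1,m_2,\dots$, with the following property. For each $K\ge1$ there is a constant $C_K$, depending only on $K$, such that whenever $\nu\ge C_K$,*

$$
E_{1,j}=\bar p_j\Big[1+\sum_{k=1}^{K-1}\frac{\Pi_{1,k}(p_j)}{\nu^k}+e_{1,j}\Big],\qquad |e_{1,j}|\le \frac{C_K\,p_j}{\nu^{K}}\quad(j\ge1), \tag{5}
$$

$$
E_{2,j}=\frac{n-1}{\nu}\,\bar p_j^{\,2}\Big[1+\sum_{k=1}^{K-1}\frac{\Pi_{2,k}(p_j)}{\nu^k}+e_{2,j}\Big],\qquad |e_{2,j}|\le \frac{C_K}{\nu^{K}}\quad(j\ge0). \tag{6}
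$$

*Each polynomial is given by a finite recursion. The first two are*

$$
\Pi_{1,1}=p^2-m_1p,\qquad \Pi_{2,1}=1-m_1+4m_1^2-3m_2-4m_1p+3p^2. \tag{7}
$$

*Proof sketch.* Gaussian integration by parts gives closed equations for the quantities $\operatorname{tr}R^k$ and $x_j^\top R^kx_j$. Positivity in these equations bounds the moments of the traces in terms of $\nu$ alone. Passing from a random subspace to its orthogonal complement gives relative bounds for strong modes from those for weak modes. After centering, the equations respect a grading in which each degree gains a factor $\nu^{-1/2}$, so they can be iterated to any order. Appendix B has the full proof.

Integration-by-parts identities of this kind, called loop equations, are a standard route to $1/n$ expansions of matrix models (Albeverio et al., 2001; Borot and Guionnet, 2013). What is new here is the uniformity in the spectrum and in the mode. The parameter $\sum_jp_j\bar p_j$, and a first correction of the same shape as in (5), also occur in Hájek's (1964) analysis of rejective sampling.

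**Remark 3 (Optimal Rate for Deterministic Equivalents).** The errors in (5) and (6) are relative, so they can be summed against any target. With $K=1$ we obtain

$$
\mathcal E_1=\big(1+O(\nu^{-1})\big)\sum_{j\ge1}c_j\bar p_j,\qquad \mathcal E_2=\big(1+O(\nu^{-1})\big)\frac n\nu\sum_{j\ge0}c_j\bar p_j^{\,2},
$$

with absolute constants. By (7), the rate $1/\nu$ cannot be improved in general.

If the stable rank $\sum_j\lambda_j/\max_j\lambda_j$ is at least $\varrho n$ with $\varrho>1$, then $\max_jp_j\le1/\varrho$ and $\nu\ge(1-1/\varrho)n$. For Gaussian sketches, the error $O(n^{-1/2})$ of Dereziński et al. (2020) thus improves to $O(n^{-1})$.

Some lower bound on $\nu$ is necessary. With $n+1$ equal eigenvalues and $\gamma=0$, we have $\nu<1$ and $E_{2,0}=\infty$.

## 4 Mellin–Barnes Expansion of the True Risks

### 4.1 Filter Kernels and Residues

Under Assumption A, define

$$
\Psi_1(s)=-\frac{\pi}{q\sin(\pi s/q)},\qquad \Psi_2(s)=\Big(1+\frac sq\Big)\Psi_1(s),\qquad Z(s)=c\{\zeta(r+s)+b\,\zeta(r+\delta+s)\}.
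$$

The poles of $\Psi_aZ$ in $\Re s<0$ lie in $-\mathcal P_a$, where
$$\mathcal P_a=\{r-1,\ r+\delta-1\}\cup\{lq:\ l=a,a+1,\dots\}.$$
Fix $\rho>0$ with $\rho\notin\mathcal P_a$. For a polynomial $h$, set

$$
\mathcal R_a[h](M)=\sum_{-\rho<s_*<0}\ \operatorname*{Res}_{s=s_*}\ h(s)\Psi_a(s)Z(s)M^s\;+\;\mathbf 1_{a=2}\,\sigma^2h(0). \tag{8}
$$

Colliding poles form a double pole, whose residue may contain $\ln M$.

The next lemma applies the harmonic-sum method of Flajolet et al. (1995). Its case $a=2$, $i=0$, $\sigma=0$ is the expansion of Zhao and Ren, together with their confluence formula. We write $(y)_i=y(y+1)\cdots(y+i-1)$. Sums over $j$ include $j=0$ only when $a=2$.

**Lemma 4 (Mellin Multipliers).** *For every integer $i\ge0$, uniformly in $M>0$,*

$$
\sum_jc_j\bar p_j^{\,a}p_j^i=\mathcal R_a\Big[\frac{(-s/q)_i}{(a)_i}\Big](M)+O(M^{-\rho}).
$$

The proof is in Appendix C.

### 4.2 The Complete Expansion

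Let $\widehat\Pi_{a,k}(s)$ be obtained from $\Pi_{a,k}(p)$ by replacing each $p^i$ with $(-s/q)_i/(a)_i$. Put

$$
\mathcal H_{a,K}(s)=\Big(\frac{n-1}{\nu}\Big)^{a-1}\Big[1+\sum_{k=1}^{K-1}\nu^{-k}\,\widehat\Pi_{a,k}(s)\Big].
$$

**Theorem 5 (Finite-Budget Expansion of the Expected Risk).** *Let Assumption A hold, let $a\in\{1,2\}$, and let $\rho>0$ with $\rho\notin\mathcal P_a$.*

*(i) For every $K\ge1$, uniformly in $n\ge n_0(K,q)$ and $\gamma\ge0$,*

$$
\mathcal E_a=\mathcal R_a[\mathcal H_{a,K}](M)+O\Big(M^{-\rho}+n^{-K}\sum_jc_j\bar p_j^{\,a}\Big). \tag{9}
$$

*(ii) Let $\gamma=0$ and $\Omega=\{0\}\cup\{k+lq:\ k,l\in\mathbb Z,\ k\ge1,\ l\ge0\}$. There are polynomials $h_{a,\omega}$, depending only on $a$, $\omega$ and $q$, such that*

$$
\mathcal E_a=\sum_{\omega\in\Omega,\ \omega<\rho}n^{-\omega}\,\mathcal R_a[h_{a,\omega}](n/\Lambda)+O(n^{-\rho})\qquad(n\to\infty). \tag{10}
$$

*The first of them are*

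$$
h_{1,0}=1,\qquad h_{1,1}=\frac{s(s+q-1)}{2q},\qquad h_{2,0}=q,\qquad h_{2,1}=\frac{(s+q-1)^2-q}{2}. \tag{11}
$$

*Proof sketch.* Sum Theorem 2 against $c_j$ and apply Lemma 4 to each power of $p_j$. When $\gamma=0$, a second contour shift expands $M$, $\nu$ and $m_i$ in terms of $n$. Appendix C has the full proof.

To recover (1), take $a=2$ and $\sigma=0$ in (9), and let $n,\gamma\to\infty$ with $M$ fixed. Then $\mathcal E_2\to\mathcal E_{\rm spec}$ and $\mathcal H_{2,K}\to1$.

### 4.3 Corrections to the Three-Term Law

The three smallest elements of $\Omega$ are $0$, $1$ and $2$. Substituting (11) into (10) therefore gives the following.

**Corollary 6 (First Finite-Size Correction).** *Let $\gamma=0$. A simple pole of $\Psi_aZ$ at $s=-\alpha<0$, with residue $A$, contributes*

$$
A\Big(\frac n\Lambda\Big)^{-\alpha}\Big[1+\frac{\alpha(\alpha+1-q)}{2qn}+O(n^{-2})\Big]\quad\text{if } a=1,
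$$

$$
qA\Big(\frac n\Lambda\Big)^{-\alpha}\Big[1+\frac{(\alpha+1-q)^2-q}{2qn}+O(n^{-2})\Big]\quad\text{if } a=2.
$$

*The noise contributes $\sigma^2\big[q+(q^2-3q+1)/(2n)+O(n^{-2})\big]$ to $\mathcal E_2$.*

The leading factors agree with known deterministic equivalents. These include the first-power filter for approximation error (Defilippis et al., 2024) and the noise level $q\sigma^2$ (Mallinar et al., 2022). Beyond leading order, and away from collisions, the true curves differ from (1) in two ways.

- Both risks contain a term of order $n^{-r}$. Its coefficient in Corollary 6 vanishes only if $r=q$ for $\mathcal E_1$, or $(r-q)^2=q$ for $\mathcal E_2$. Otherwise it dominates the third term of (1) whenever $r<2q$.
- The capacity risk contains the filter term $Z(-q)(n/\Lambda)^{-q}$. The cancellation at $s=-q$ in (1) is special to the squared filter.

For example, take $q=2$, $c_j=j^{-3/2}$ and $\sigma=0$, and write $M_0=2n/\pi$. The surrogate at cutoff $M_0$ is $\frac{3\pi}{4\sqrt2}M_0^{-1/2}+O(n^{-4})$, whereas

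$$
\mathcal E_1=\frac{\pi}{\sqrt2}M_0^{-1/2}\Big(1-\frac1{16n}\Big)+\zeta(-\tfrac12)M_0^{-2}+O(n^{-5/2}),
$$

$$
\mathcal E_2=\frac{3\pi}{2\sqrt2}M_0^{-1/2}\Big(1-\frac7{16n}\Big)+O(n^{-5/2}).
$$

## 5 Verification in Exactly Solvable Cases

The proofs do not rely on the checks in this section.

**Flat spectrum.** Take $d>n+1$ equal eigenvalues and $\gamma=0$. Then $p_j=p=n/d$, $m_i=p^i$ and $\nu=n\bar p$. By symmetry, $E_{1,j}=E_{2,j}=\bar p$ for $j\ge1$. Formula (7) gives $\Pi_{1,1}=0$ and $\Pi_{2,1}/\nu=1/n$, and the latter cancels the prefactor $1-1/n$ to first order, as it must. For the noise, (6) gives $\bar p^{-1}(1+p^2/\nu+O(\nu^{-2}))$. This agrees with the exact inverse-Wishart value $(d-1)/(d-n-1)$.

**Matched target.** Take $c_j=\lambda_j=j^{-q}$ and $\gamma=\sigma=0$. Let $\Sigma=\operatorname{diag}(\lambda_j)$, and let $Q$ project onto the kernel of the matrix with columns $x_j$. Then $\mathcal E_1=\mathbb E\operatorname{tr}(\Sigma Q)=\mathbb E\operatorname{tr}(Q\Sigma Q)=\mathcal E_2$. Corollary 6 gives both risks as
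$$\Lambda^qn^{1-q}\big(1-\tfrac1{2n}+O(n^{-2})\big).$$
The correction comes from the filter pole for $\mathcal E_1$ and from $h_{2,1}$ for $\mathcal E_2$, so the two calculations check each other.

## 6 Discussion

For Gaussian models, the single number $\nu$ controls the accuracy of the deterministic equivalent and of all its corrections. Under a power law, $\nu$ is proportional to $n$. Random-matrix corrections then interleave with the spectral poles, and a multi-term scaling law must include both.

The results concern expectations under Gaussian features or samples. We make no claim about realized risks, non-Gaussian coefficients, or convergence of the series. Theorem 2 gives no asymptotics when $\nu$ stays bounded, as it does for geometrically decaying spectra without ridge. The surrogate (1) also makes sense for $q\le1$, where the Gram matrix in (2) diverges and the random models are undefined.

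## Appendix A. Proofs for Section 2: Problem Setup and Preliminaries

*Proof of Lemma 1.* Condition on all the vectors $z_j$ up to sign. This fixes $R$ and leaves the signs independent and uniform, so cross terms between distinct modes have mean zero.

The minimum defining $\mathcal E_1$ equals $\sum_jc_j-\xi^\top R\xi$, where $\xi=\sum_j\beta_jx_j$. This gives the first formula.

For $\mathcal E_2$, append the test sample as coordinate $n+1$, and let $e$ be that coordinate vector. By block inversion, the test residual is $e^\top Ry/e^\top Re$. Hence the decomposition holds with
$$E_{2,j}=\mathbb E\big[(e^\top Rz_j)^2/(e^\top Re)^2\big].$$
By rotation invariance we may replace $e$ with $g/|g|$, which is independent of $|g|$. Since $\mathbb E|g|^{-2}=1/(n-1)$, formula (3) follows. ∎

## Appendix B. Proofs for Section 3: Spectrum-Uniform Expansion

### B.1 Finite Systems and Loop Equations

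A *system* consists of finitely many eigenvalues $\lambda_1,\dots,\lambda_d>0$ and a dimension $n'$. Let $x_j=\sqrt{\lambda_j}z_j$ with independent $z_j\sim N(0,I_{n'})$, and put $G=\sum_jx_jx_j^\top$ and $R=G^{-1}$. Define

$$
p_j=\frac{\lambda_j}{1+\lambda_j},\qquad \nu=\sum_jp_j\bar p_j,\qquad \epsilon=\frac1\nu,\qquad \theta=n'-\sum_jp_j,
$$

and define $m_i$ by (4). We always assume that the *offset* $\theta$ satisfies $|\theta|\le2$. Then $n'$ and $d-n'$ are both at least $\nu-2$. A finite ridgeless model with $\mu=1$ is a system with $\theta=0$ in dimension $n$, and with $\theta=1$ in dimension $n+1$.

Write $T_k=\operatorname{tr}R^k$, $T=T_1$ and $P_{j,k}=x_j^\top R^kx_j\ge0$. We will use

$$
\sum_jP_{j,k}=T_{k-1},\qquad T_0=n',\qquad T_2\le T^2,\qquad T_k\le T_2^{k/2}\quad(k\ge2). \tag{B.1}
$$

The notation $X=O_*(\eta)$ means that for every $v<\infty$ there is a $C_v$ such that $\|X\|_{L^v}\le C_v\eta$ whenever $\nu\ge C_v$. Here $C_v$ is independent of the system and of the mode. By Hölder's inequality such bounds multiply. Ordinary $O(\cdot)$ bounds in this appendix are uniform in the same sense.

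**Lemma 7 (Loop Equations).** *Let $F$ be a $C^1$ function of finitely many $T_i$, and write $\partial_i=\partial/\partial T_i$. Suppose $F$ and its first derivatives are bounded by a polynomial in $T$ and $1/T$. If $k\ge1$ and $\nu$ exceeds a constant depending only on $k$ and the degree of that polynomial, then*

$$
\mathbb E[P_{j,k}F]=\lambda_j\,\mathbb E\Big[\Big(T_k-\sum_{i=1}^kT_iP_{j,k+1-i}-kP_{j,k+1}\Big)F-2\sum_{i\ge1}iP_{j,k+i+1}\,\partial_iF\Big]. \tag{B.2}
$$

*Proof.* Gaussian integration by parts gives $\mathbb E[x_j^\top R^kx_jF]=\lambda_j\mathbb E\operatorname{div}_{x_j}(R^kx_jF)$. The derivative of $R^k$ with respect to $x_j$ in a direction $h$ is
$$-\sum_{i=1}^kR^i(hx_j^\top+x_jh^\top)R^{k+1-i}.$$
Therefore

$$
\operatorname{div}_{x_j}(R^kx_j)=T_k-\sum_{i=1}^kT_iP_{j,k+1-i}-kP_{j,k+1},\qquad \nabla_{x_j}T_i=-2iR^{i+1}x_j.
$$

These identities give (B.2).

To justify the integration, apply it with $(G+\eta I)^{-1}$ in place of $R$ and let $\eta\downarrow0$. All terms are dominated by a polynomial of bounded degree in $T$ and $\operatorname{tr}G$. The latter has all moments. Moreover, $T\le(\min_j\lambda_j)^{-1}\operatorname{tr}(\sum_jz_jz_j^\top)^{-1}$, and each diagonal entry of this inverse has law $1/\chi^2_{d-n'+1}$. Thus $T$ has finite moments of every order below $(\nu-1)/2$, and dominated convergence applies. ∎

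### B.2 Supporting Moment Bounds

**Lemma 8 (Trace Moments).** *If $|\theta|\le2$, then $T-1=O_*(\nu^{-1/2})$ and $T_2=O_*(\nu^{-1})$.*

*Proof.* Put $w_j=p_jT/(\bar p_j+p_jT)\in[0,1]$. For a function $H(T,T_2)$, apply (B.2) with $k=1$ and $F=H/(1+\lambda_jT)$. This gives

$$
\mathbb E[(w_j-P_{j,1})H]=\mathbb E\Big[\Big(\frac{w_jP_{j,2}}T-\frac{2w_j^2P_{j,3}}{T^2}\Big)H+\frac{w_j}T\big(2P_{j,3}\partial_1H+4P_{j,4}\partial_2H\big)\Big]. \tag{B.3}
$$

Below, $v\ge1$ is an integer, and $\nu$ is large enough in terms of $v$ that all moments used are finite.

**Step 1: Concentration of $T$.** Let $Y=T-1/T$ and $\bar T=\max(T,1/T)$. Then $|Y|=(\bar T+1)(1-1/\bar T)$ and $\bar T\le1+|Y|$. The sum

$$
\sum_j(w_j-p_j)=(T-1)\sum_j\frac{p_j\bar p_j}{\bar p_j+p_jT}
$$

has the sign of $Y$. Its modulus is at least $\nu(1-1/\bar T)\ge\nu|Y|/(2+|Y|)$.

Take $H=Y^{2v-1}(2+|Y|)$. Since $T\partial_1Y=T+1/T\le2+|Y|$, we have
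$$0\le T\partial_1H\le2vY^{2v-2}(2+|Y|)^2.$$
Now sum (B.3) over $j$. The left side becomes $\mathbb E[(\sum_j(w_j-p_j)-\theta)H]$. On the right, by (B.1), the coefficient of $H$ lies in $[-2,1]$ and that of $\partial_1H$ lies in $[0,2T]$. Hence

$$
\nu\,\mathbb EY^{2v}\le4\,\mathbb E|H|+2\,\mathbb E[T\partial_1H]\le64v\,\mathbb EY^{2v-2}+16v\,\mathbb EY^{2v}.
$$

For $\nu\ge32v$, this gives $\mathbb EY^{2v}\le(128v/\nu)\,\mathbb EY^{2v-2}$. By induction, $Y=O_*(\nu^{-1/2})$. Since $|T-1|\le|Y|$, the first claim follows. We also obtain $\bar T=O_*(1)$.

**Step 2: Smallness of $T_2$.** Take $H=T_2^v$ in (B.3) and discard the nonnegative terms on the right. Multiply by $p_j$, sum over $j$, and use $1-w_j\ge\bar p_j/\bar T$. This yields

$$
\sum_jp_j\,\mathbb E[(1-P_{j,1})T_2^v]\ge\mathbb E[(\nu/\bar T-2)T_2^v].
$$

Next, (B.2) with $k=2$ and $F=T_2^{v-1}$, multiplied by $\bar p_j$, reads

$$
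p_j\mathbb E[(1-P_{j,1})T_2^v]=\mathbb E\big[\big((\bar p_j+p_jT)P_{j,2}+2p_jP_{j,3}\big)T_2^{v-1}+4(v-1)p_jP_{j,5}T_2^{v-2}\big].
$$

By (B.1), the right sides sum to at most $4v\,\mathbb E[\bar T^2T_2^{v-1}]$. Combining the two bounds and applying Hölder's inequality gives

$$
\nu\,\mathbb E[T_2^v/\bar T]\le(4v+2)\,\mathbb E[\bar T^2T_2^{v-1}]\le(4v+2)\,\mathbb E[T_2^v/\bar T]^{1-1/v}\,\mathbb E[\bar T^{3v-1}]^{1/v}.
$$

Thus $\mathbb E[T_2^v/\bar T]=O(\nu^{-v})$ for every $v$. The second claim follows from $(\mathbb ET_2^v)^2\le\mathbb E[T_2^{2v}/\bar T]\,\mathbb E\bar T$. ∎

For $k\ge1$, introduce the centered variables

$$
t_k=T_k-\mathbf 1_{k=1},\qquad u_{j,k}=\frac{P_{j,k}-p_j\mathbf 1_{k=1}}{p_j\bar p_j}.
$$

Also let $R_j=(G-x_jx_j^\top)^{-1}$ and $W_j=z_j^\top R_jz_j$.

**Lemma 9 (Relative Bounds for a Single Mode).** *If $|\theta|\le1$, then for each fixed $k\ge1$,*

$$
(\bar p_j+p_jW_j)^{-1}=O_*(1),\qquad t_k=O_*(\nu^{-k/2}),\qquad u_{j,k}=O_*(\nu^{1-k/2}).
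$$

*Proof.* The bound on $t_k$ follows from Lemma 8 and (B.1).

**Step 1: Removing a mode.** Deleting mode $j$ changes the offset to $\theta+p_j\in[-1,2]$ and lowers $\nu$ by at most $1/4$. Lemma 8 therefore gives $\operatorname{tr}R_j=O_*(1)$. Conditionally on $R_j$, the variable $W_j$ is a positive combination of $\chi_1^2$ variables with total weight $\operatorname{tr}R_j$. By Minkowski's inequality, $W_j=O_*(1)$. The Sherman–Morrison formula gives

$$
\frac{P_{j,1}}{p_j}=\frac{W_j}{\bar p_j+p_jW_j}\le\max(1,W_j),\qquad \frac{1-P_{j,1}}{\bar p_j}=\frac1{\bar p_j+p_jW_j}.
$$

In particular, $P_{j,1}/p_j=O_*(1)$.

**Step 2: Duality.** Let $\Sigma=\operatorname{diag}(\lambda_j)$. The number $P_{j,1}$ is the $j$th diagonal entry of the orthogonal projector onto $\Sigma^{1/2}U$, where $U\subset\mathbb R^d$ is a uniformly random subspace of dimension $n'$. The orthogonal complement of $\Sigma^{1/2}U$ is $\Sigma^{-1/2}U^\perp$.

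Hence $1-P_{j,1}$ has the law of $P_{j,1}$ in the system with eigenvalues $1/\lambda_j$ and dimension $d-n'$. That system exchanges $p_j$ with $\bar p_j$, has the same $\nu$, and has offset $-\theta$. Applying Step 1 to it gives $(1-P_{j,1})/\bar p_j=O_*(1)$, which is the first claim.

**Step 3: Centered variables.** We now have $u_{j,1}=P_{j,1}/p_j-(1-P_{j,1})/\bar p_j=O_*(1)$. Also,

$$
P_{j,2}=\frac{\lambda_jz_j^\top R_j^2z_j}{(1+\lambda_jW_j)^2}\le(\operatorname{tr}R_j)\,P_{j,1}(1-P_{j,1}),
$$

so $u_{j,2}=O_*(1)$. For $k\ge3$, use $0\le u_{j,k}\le T_2^{(k-2)/2}u_{j,2}$. ∎

### B.3 The Graded Recursion

We drop the index $j$ and write $\langle f\rangle=\epsilon\sum_jp_j\bar p_jf_j$. This is an average over modes, and $\langle p^i\rangle=m_i$. For a polynomial $F$ in $t_1,t_2,\dots$, define

$$
L_kF=\Big(\sum_{i=1}^kt_iu_{k+1-i}+ku_{k+1}\Big)F+2\sum_{i\ge1}i\,u_{k+i+1}\,\partial_iF.
$$

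Substituting the centered variables and $\lambda=p/\bar p$ into (B.2) gives

$$
\mathbb E[u_kF]=\mathbb E[t_kF]-p\,\mathbb E[L_kF]. \tag{B.4}
$$

Set $t_0=\theta$. Then (B.1) says that $\langle u_k\rangle=\epsilon(\mathbf 1_{k=2}+t_{k-1})$. Averaging (B.4) over modes therefore gives

$$
\mathbb E[t_kF]=\mathbf 1_{k=2}\,\mathbb E[\epsilon F]+\mathbb E[\epsilon t_{k-1}F]+\big\langle p\,\mathbb E[L_kF]\big\rangle. \tag{B.5}
$$

A *monomial* is a product of factors $\epsilon,t_1,t_2,\dots$ and at most one factor $u_k$. Assign grade $2$ to $\epsilon$ and grade $k$ to each of $t_k$ and $u_k$. The grade of a monomial is the sum of the grades of its factors.

**Lemma 10 (Expansion of Monomials).** *Let $\theta\in\{0,1\}$. For each monomial $X$ of grade $\ell$, there are polynomials $\pi_{X,k}$ in $p,m_1,m_2,\dots$, depending only on $X$, $k$ and $\theta$, such that for every $K$,*

$$
\mathbb EX=\sum_{\ell/2\le k<K}\pi_{X,k}\,\epsilon^k+O(\epsilon^K).
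$$

*If $X$ has no $u$ factor, these polynomials do not involve $p$.*

*Proof.* Fix $K$ and use downward induction on $\ell$. Lemma 9 gives $\mathbb E|X|=O(\epsilon^{\ell/2-1})$, which settles the case $\ell\ge2K+2$.

Within a given grade, first treat monomials without a $u$ factor, by induction on the number of $t$ factors. If there are none, $X$ is a power of $\epsilon$. Otherwise write $X=t_kF$, with $k$ the largest index present, and apply (B.5). The first term, when present, has grade $\ell$ and fewer $t$ factors. Every other monomial on the right has grade $\ell+1$. So the induction hypotheses apply to all terms. Averaging replaces powers of $p$ by the $m_i$, and it preserves the remainder bounds because they are uniform in $j$.

If $X=u_kF$, then (B.4) reduces it to the case just treated and to monomials of grade $\ell+1$.

The reduction rules do not depend on $K$ and never lower the grade. Hence the coefficient of $\epsilon^k$ is the same for every $K>k$. ∎

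### B.4 Proof of Theorem 2

In Steps 1–3 the spectrum is finite, $\gamma=0$ and $j\ge1$. Rescaling the eigenvalues does not change (3), so we take $\mu=1$.

**Step 1: Capacity risk.** With $\theta=0$ we have $E_{1,j}=\bar p\,(1-p\,\mathbb Eu_1)$. Lemma 10 gives (5).

**Step 2: Test loss.** Take $\theta=1$, and put $S=g^\top Rg$ and $V=(g^\top Rx_j)^2/(p\bar p)$. By (3),
$$E_{2,j}=(n-1)\,\bar p^2\,\mathbb E[V/S^2].$$

Conditionally on all the vectors $x_i$, the variable $V$ has law $u_2\chi_1^2$. Under the same conditioning, the centered Gaussian quadratic form $S-T$ has $L^v$ norm at most $C_vT_2^{1/2}$. Hence $V=O_*(1)$ and $S-1=O_*(\nu^{-1/2})$.

To bound $1/S$, adjoin a mode with eigenvalue $\lambda'$ and vector $\sqrt{\lambda'}g$. The new system has offset in $[0,1]$ and a larger $\nu$. Lemma 9 gives $(1+\lambda')/(1+\lambda'S)=O_*(1)$ uniformly in $\lambda'$. Letting $\lambda'\to\infty$ and applying Fatou's lemma gives $1/S=O_*(1)$.

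For every integer $J\ge1$,

$$
S^{-2}=\sum_{i<J}(i+1)(1-S)^i+(1-S)^J\,\frac{1+JS}{S^2}. \tag{B.6}
$$

With $J=2K+2$, the last term contributes $O(\epsilon^{K+1})$ to $\mathbb E[V/S^2]$. For small $\tau$, integration over $g$ gives

$$
\mathbb E_g\big[Ve^{\tau(S-1)}\big]=\exp\Big(\sum_{k\ge1}\frac{(2\tau)^kt_k}{2k}\Big)\sum_{k\ge0}(2\tau)^ku_{k+2}. \tag{B.7}
$$

Thus $\mathbb E_g[V(S-1)^i]$ is a universal linear combination of monomials of grade $i+2$. Lemma 10 expands $\mathbb E[V/S^2]$ in the powers $\epsilon,\dots,\epsilon^K$, with remainder $O(\epsilon^{K+1})$. This proves (6), once Step 3 identifies the leading coefficient.

**Step 3: The first coefficients.** By (B.4), (B.5) and Lemma 10, a monomial of grade $2k$ has mean $\epsilon^k+O(\epsilon^{k+1})$ if all its $t$ and $u$ factors have index $2$. Otherwise its mean is $O(\epsilon^{k+1})$. In particular, $\mathbb E[L_11]=\mathbb E[t_1u_1+u_2]=\epsilon+O(\epsilon^2)$, so

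$$
\mathbb Et_1=(\theta+m_1)\epsilon+O(\epsilon^2),\qquad \mathbb Eu_1=(\theta+m_1-p)\epsilon+O(\epsilon^2).
$$

Taking $\theta=0$ gives $\Pi_{1,1}$.

Now let $\theta=1$, and write $\equiv$ for equality up to $O(\epsilon^3)$. The same rule gives $\mathbb E[L_31]\equiv\mathbb E[L_1t_2]\equiv\epsilon^2$ and $\mathbb E[L_2t_1]\equiv0$. By (B.4) and (B.5),

$$
\mathbb Et_3\equiv\mathbb E[t_1t_2]\equiv\mathbb E[t_1u_2]\equiv(1+m_1)\epsilon^2,\qquad \mathbb Eu_3\equiv\mathbb E[t_2u_1]\equiv(1+m_1-p)\epsilon^2.
$$

It follows that $\mathbb E[L_21]=\mathbb E[t_1u_2+t_2u_1+2u_3]\equiv(4+4m_1-3p)\epsilon^2$. Taking $k=2$ and $F=1$ in (B.4) and (B.5) then gives

$$
\mathbb Eu_2\equiv\epsilon+\big[1+5m_1+4m_1^2-3m_2-p(4+4m_1-3p)\big]\epsilon^2.
$$

Finally, (B.6) and (B.7) give

$$
\mathbb E[V/S^2]\equiv\mathbb Eu_2-2\,\mathbb E[t_1u_2+2u_3]+6\,\mathbb E[t_2u_2]\equiv\epsilon+\Pi_{2,1}\,\epsilon^2,
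$$

with $\Pi_{2,1}$ as in (7).

**Step 4: Infinite spectra, ridge and noise.** Approximate a general model by finite ridgeless models indexed by $L$. Keep the modes $1\le j\le L$, and give mode $0$ the eigenvalue $1/L$. If $\gamma>0$, add $L$ independent modes with eigenvalue $\gamma/L$.

By summability and the law of large numbers, the Gram matrices converge almost surely to $\gamma I+\sum_jx_jx_j^\top$, in both dimensions $n$ and $n+1$. The strictly decreasing functions that define $\mu$ converge pointwise, so $\mu$ and each $p_j$ converge. In the limit, the added modes contribute $\gamma/\mu$ to $\nu$ and zero to each $\nu m_i$. By dominated convergence, $\nu$ and $m_i$ converge to the values in (4).

The integrands in (3) converge almost surely. The first lies in $[0,1]$. The second equals $\bar p^2V/S^2$ after rescaling, so it is bounded in $L^2$ by Step 2. Their expectations therefore converge. After enlarging $C_K$, the bounds (5) and (6) pass to the limit, including (6) for $j=0$. ∎

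## Appendix C. Proofs for Section 4: Mellin–Barnes Expansion

### C.1 Proof of Lemma 4

We have $\bar p_j=f(j/M)$, where $f(u)=u^q/(1+u^q)$. For $-aq<\Re s<0$, Euler's Beta integral and the reflection formula give

$$
\int_0^\infty f^a(1-f)^iu^{s-1}\,du=\frac{\Gamma(a+s/q)\,\Gamma(i-s/q)}{q\,\Gamma(a+i)}=\Psi_a(s)\frac{(-s/q)_i}{(a)_i}.
$$

This function decays exponentially on vertical strips. Apply Mellin inversion on a line with $\max(-aq,1-r)<\Re s<0$. The series $\sum_{j\ge1}c_jj^{-s}=Z(s)$ converges absolutely there, so we may sum under the integral.

Since $Z$ grows at most polynomially on vertical strips, we may shift the line to $\Re s=-\rho$. The shift collects the residues in (8), and the remaining integral is $O(M^{-\rho})$. When $a=2$, mode $0$ contributes $\sigma^2\mathbf 1_{i=0}$, which is the last term of (8). ∎

### C.2 Proof of Theorem 5

**Step 1: Spectral sums.** For $i\ge1$ and $0<\Re s<q$, the Mellin transform of $(1+u^q)^{-i}$ is

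$$
\frac{\pi}{q\sin(\pi s/q)}\prod_{l=1}^{i-1}\Big(1-\frac s{lq}\Big).
$$

Multiply it by $\zeta(s)M^s$ and shift the contour to the left from a line in $1<\Re s<q$. The poles at $1$, $0$ and $-lq$ give the asymptotic series

$$
\sum_{j\ge1}p_j^i\sim\Lambda M\prod_{l=1}^{i-1}\Big(1-\frac1{lq}\Big)-\frac12+\sum_{l\ge1}d_{i,l}M^{-lq}\qquad(M\to\infty), \tag{C.1}
$$

where the constants $d_{i,l}$ depend only on $i$, $l$ and $q$.

**Step 2: Proof of (i).** The ratio $\sum_jp_j\bar p_j/\sum_jp_j$ is positive and continuous in $M$. It tends to $1$ as $M\to0$, and by (C.1) it tends to $1/q$ as $M\to\infty$. So it is bounded below by some $\kappa_q\in(0,1)$, and (4) gives $\nu\ge\kappa_qn$ for every $\gamma\ge0$.

Theorem 2 therefore applies once $n\ge C_K/\kappa_q$. Sum it against $c_j$ and apply Lemma 4 to each of the finitely many powers of $p_j$. Their coefficients are bounded, because $0\le m_i\le1$ and $n/\nu\le1/\kappa_q$. This proves (9).

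**Step 3: Proof of (10).** The set $\Omega$ is closed under addition and has finitely many elements in each bounded interval. Asymptotic series with exponents in $\Omega$ can therefore be multiplied. If their constant term is positive, they can also be raised to any complex power, uniformly for powers in a compact set.

For $\gamma=0$ we have $n=\sum_jp_j$. By (C.1), $\Lambda M/n$ has a series in the powers $M^{-\omega}$, $\omega\in\Omega$, with constant term $1$. Substitute $M^{-\omega}=(n/\Lambda)^{-\omega}(\Lambda M/n)^{-\omega}$ repeatedly. Each substitution improves the error by a factor $1/n$, so $\Lambda M/n$ has a series in the powers $n^{-\omega}$. By (C.1), so do $\nu/n=1-n^{-1}\sum_jp_j^2$ and $m_i=\nu^{-1}\sum_j(p_j^{i+1}-p_j^{i+2})$.

Choose $K\ge\rho$. Uniformly for $s$ in compact sets, we obtain

$$
\mathcal H_{a,K}(s)\,(\Lambda M/n)^s=\sum_{\omega\in\Omega,\ \omega<\rho}h_{a,\omega}(s)\,n^{-\omega}+O(n^{-\rho}), \tag{C.2}
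$$

with polynomials $h_{a,\omega}$ that do not depend on $K$. Write each residue in (9) as an integral over a small fixed circle in $\Re s<0$. On these circles $|(n/\Lambda)^s|\le1$ for large $n$. Substituting (C.2) there, and at $s=0$ for the noise term, gives (10).

**Step 4: Proof of (11).** From (C.1),

$$
\Lambda M=n+\tfrac12+O(n^{-q}),\qquad \nu=\frac{n+\frac12}q+O(n^{-q}),
$$

$$
m_1\to\frac12\Big(1-\frac1q\Big),\qquad m_2\to\frac13\Big(1-\frac1q\Big)\Big(1-\frac1{2q}\Big).
$$

Inserting these limits into (7) gives

$$
\widehat\Pi_{1,1}\to\frac{s(s-1)}{2q^2},\qquad \widehat\Pi_{2,1}\to\frac12\Big[1+\frac sq+\frac{(s-1)^2}{q^2}\Big].
$$

Moreover, $(\Lambda M/n)^s=1+s/(2n)+O(n^{-2})$ and $(n-1)/\nu=q\,(1-3/(2n))+O(n^{-2})$. Thus $h_{1,0}=1$ and $h_{2,0}=q$. The coefficients of $1/n$ in (C.2) are

$$
h_{1,1}=\frac{s(s-1)}{2q}+\frac s2,\qquad h_{2,1}=\frac{q^2+qs+(s-1)^2}2+\frac{q(s-3)}2,
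$$

which simplify to (11). ∎
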